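# Properly Learning Sums from an Exponential Family Takes Doubly Exponential Time in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sums $X=X_1+\dots+X_n$ of independent integer random variables from a $k$-parameter exponential family. Kalavasis, Stavropoulos and Zampetakis (NeurIPS 2022) showed that, under unimodality and moment conditions, such a sum can be learned by a hypothesis of the same form in time $n^{O(k)}2^{k\cdot\widetilde O(1/\epsilon^2)}$. We ask (i) whether the exponential dependence on $1/\epsilon$ can be removed, and (ii) how fast a learner can be once the family is fixed.

Assume that NP has no randomized subexponential-time algorithms. For (i), we rule out time $n^{O(k)}2^{\mathrm{poly}(k)\epsilon^{-o(1)}}$, so the known algorithm is optimal up to the power of $1/\epsilon$ in its exponent. For (ii), we give for every large $k$ a single family whose sums take time $\exp(\log^{\Theta(k)}(n/\epsilon))$ to learn properly, although they can be learned improperly in polynomial time.

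Our families satisfy the conditions of Kalavasis et al. with absolute constants. The lower bounds need no noise in the data, and they hold for learners that draw any number of samples and output any number of terms.

## 1 Introduction

This paper concerns the time needed to write an unknown distribution as a sum. We receive samples of $X=X_1+\dots+X_n$, a sum of independent integer random variables (SIIRV) whose terms come from a known family. We want a hypothesis $Y$ with $d_{TV}(X,Y)\le\epsilon$. The learner is *proper* if it presents $Y$ as a sum of terms from the same family.

The usual route is to list a proper cover of the class and run a tournament on it [DK14]. For Bernoulli terms this was done in [DP15, DDS15]. For terms supported on $\{0,\dots,m-1\}$, studied in [DDO+13], the covers of [DKS16a] give time $\mathrm{poly}(n)\exp(O(m\log^2(1/\epsilon)))$.

Kalavasis, Stavropoulos and Zampetakis [KSZ22] carried this program to infinite supports. Their terms belong to a $k$-parameter exponential family, and they call the sums SIIERVs. Assuming unimodality, moment bounds and a polyhedral parameter cone, they learn from a number of samples that does not depend on $n$. Apart from listing a net of the parameter set, their algorithm takes time $n^{O(k)}2^{k\cdot\widetilde O(1/\epsilon^2)}$.

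**Challenge 1 (Accuracy).** *Must the running time be exponential in a power of $1/\epsilon$?*

For bounded supports, the power of $\log(1/\epsilon)$ in the exponent stays at two however large $m$ is. One may hope that $k$ behaves like $m$.

**Challenge 2 (Fixed Family).** *Does every fixed family have a proper learner that runs in polynomial time, or at least in time $\exp(O(\log^C(n/\epsilon)))$ for an absolute constant $C$?*

Lower bounds on covers cannot settle these questions. Covers for Bernoulli sums need size $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ [DKS16a], yet these sums can be properly learned in time $(1/\epsilon)^{O(\log\log(1/\epsilon))}$ [DKS16b]. Likewise, the doubly exponential cover lower bound for Poisson multinomial distributions [DKS16c] restricts only algorithms that list a cover.

The closest published hardness result we know is due to Bausch and Cubitt [BC16]: deciding whether an explicitly given finite distribution is a nontrivial convolution is NP-complete. There the factors are arbitrary, so their number of parameters grows with the input. We know of no earlier computational lower bound for SIIERVs.

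### 1.1 Our Contribution

We resolve both challenges, assuming that NP is not contained in randomized subexponential time. This assumption follows from the randomized Exponential Time Hypothesis.

**Informal Theorem 1 (Theorem 3.1).** *No algorithm properly learns SIIERVs, under the assumptions of [KSZ22], in time $n^{O(k)}2^{\mathrm{poly}(k)\epsilon^{-o(1)}}$.*

**Informal Theorem 2 (Theorem 3.2).** *For every large $k$ there is a $k$-parameter family, satisfying those assumptions and independent of $n$ and $\epsilon$, for which proper learning takes time $\exp(\log^{\Theta(k)}(n/\epsilon))$. Improper learning of the same class takes polynomial time.*

**Weakly-Proper Learning.** The learner of [KSZ22] may enlarge the parameter set and use $O(n)$ terms. Our lower bounds allow more: any number of terms, with any nonnegative parameter vectors. Our parameter set is a simplex, so its shape is not the source of the difficulty. The sufficient statistics are built for the proof, and we make no claim about classical families or small $k$.

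**Technical Contributions.** As in other hardness results for proper learning [PV88], we force an accurate hypothesis to encode an NP witness. Our witness is a partition of the edges of a tripartite graph into triangles [Hol81, Col84], that is, a set of triples with prescribed two-way marginals. There are three difficulties.

First, one integer-valued distribution must carry all these marginals. We use the classical principle that a sum reaches its tail through one large term (see [FKZ13]). Tail probabilities then report moments of the list of parameter vectors. At accuracy $\epsilon$ we can fit $\log^{\Omega(k)}(1/\epsilon)$ moments of our choice into a decreasing mass function.

Second, the reduction must produce samples without knowing the witness. This is the main obstacle. Events with two large terms depend on the witness, and a learner with enough samples can see them. We add auxiliary terms and use Brouwer's theorem to tune them so that this dependence cancels, up to an exponentially small remainder. The reduction never has to find the tuning.

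Third, one family must serve all accuracies. We stack infinitely many scales along the support. The effect of earlier scales has a description short enough to be enumerated.

**Roadmap.** Section 2 proves the tail estimate. Section 3 states the results and proves the lower bounds. Appendix A gives the complementary algorithms.

## 2 Warm-Up: Reading the Terms from the Tail of the Sum

We need a one-large-term estimate that applies to the learner's output, about which we know very little. The following version assumes only that the terms have nonincreasing mass functions and that the sum is concentrated.

**Lemma 2.1 (One Large Term).** *Let $Y=\sum_iY_i$ be a finite sum of independent random variables on $\mathbb N_0$ with nonincreasing mass functions. Let $\mu$ and $W\ge1$ be integers with $\Pr[|Y-\mu|>W]\le\tau\le1/200$. Put $C_i=\{|Y-Y_i-\mu|\le3W\}$. Then $\Pr[C_i]\ge1-2\tau$, and for every integer $x\ge10W$,*
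$$\Big|\Pr[Y=\mu+x]-\sum_i\Pr[Y=\mu+x,\ C_i]\Big|\le8\tau^2+e^{-x/(12W)}.$$

*Proof.* Conditioning on $Y-Y_i$ shows that $Y_i$ puts mass at least $1-\tau$ on some $2W+1$ consecutive integers. By monotonicity, $\Pr[Y_i\le2W]\ge1-\tau$. If $Y_i\le2W$ and $C_i$ fails, then $|Y-\mu|>W$. Independence gives $\Pr[C_i^c]\le2\tau$.

Let $A_i=\{Y_i>4W\}$, $\lambda=\sum_i\Pr[A_i]$ and $F=\sum_i\mathbf 1[A_i\cap C_i]$. Then $\mathbf EF\ge(1-2\tau)\lambda$ and $\mathbf EF^2\le\lambda+\lambda^2$. Since $F>0$ implies $Y>\mu+W$, Cauchy–Schwarz gives $\tau\ge(1-2\tau)^2\lambda/(1+\lambda)$. Hence $\lambda\le2\tau$.

Let $Y'=\sum_iY_i\mathbf 1[A_i^c]$, so that $\Pr[|Y'-\mu|>W]\le3\tau$. Let $S$ be the difference of two independent copies of $Y'$, and let $v=\mathbf ES^2$. The terms of $S$ are symmetric and bounded by $4W$, so $\mathbf ES^4\le3v^2+16W^2v$. If $v\ge16W^2$, Paley–Zygmund gives $\Pr[S^2>v/2]\ge1/16$. This contradicts $\Pr[|S|>2W]\le6\tau$.

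Thus $\mathbf{Var}(Y')\le8W^2$, and Chebyshev's inequality gives $|\mathbf EY'-\mu|\le5W$. By Bernstein's inequality, $\Pr[Y'\ge\mu+x]\le e^{-x/(12W)}$.

Finally, $\{Y=\mu+x\}\cap C_i\subseteq A_i$. Therefore
$$\mathbf 1[Y=\mu+x]\,\Big|1-\sum_i\mathbf 1[C_i]\Big|\le\mathbf 1[Y'=\mu+x]+\sum_i\mathbf 1[A_i\cap C_i^c]+\sum_{i\ne j}\mathbf 1[A_i\cap A_j].$$
The two sums on the right have expectations at most $2\tau\lambda$ and $\lambda^2$. ∎

## 3 Hardness of Proper Learning of SIIERVs

### 3.1 Preliminaries and Definitions

**Exponential Families.** For $T:\mathbb N_0\to\mathbb R^k$, the distribution $\mathcal E_T(a)$ gives $x$ mass proportional to $e^{-a\cdot T(x)}$. Support $\mathbb N_0$ is admitted in [KSZ22, Appendix G.1]. Our parameter set is always the simplex
$$\mathcal A=\Big\{a\in\mathbb R^k_{\ge0}:\ a_0=1,\ \sum_{l\ne0}a_l\le1\Big\}.$$
A *sum of order $n$* has at most $n$ independent terms with parameters in $\mathcal A$.

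**Regular Families.** We call the family *regular* if the following hold.

1. Every coordinate of $T$ is nondecreasing.
2. For every $a\ge0$ with $a_0\ge1$, the variable $U\sim\mathcal E_T(a)$ is well defined, has unique mode $0$, has fourth central moment at most $16$, and satisfies $\mathbf{Cov}(T(U))\preceq I_k$.
3. For $a\in\mathcal A$, also $\mathbf{Var}(U)\ge1/10$.

A regular family satisfies all seven conditions of [KSZ22, Assumption 2], with $(\varrho,L,B,\Lambda,\gamma)=(2,1,16,1,1/10)$. Indeed, their enlarged set $\mathcal A_\varrho$ adds to $\mathcal A$ the points of its conical hull of norm at least $2$. That set and its convex hull lie in $\{a\ge0,\ a_0\ge1\}$. Their constant $\theta$ serves only to shorten vectors of $\mathcal A$ of norm at least $\varrho$. There are none, so one may take $\theta=1$.

**Learners.** A learner receives $n$, $\epsilon$ and samples from a sum $X$ of order $n$. With probability at least $2/3$ it must output $Y$ with $d_{TV}(X,Y)\le\epsilon$. It is *proper* if $Y$ is given as a sum of order $n$. It is *weakly proper* if $Y$ is given as any finite sum of independent terms $\mathcal E_T(a_i)$ with $a_i\ge0$.

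The output is a list of rational vectors with multiplicities. Samples are limited only by the running time. The sampling and evaluation oracles of [KSZ22] do not help against our families, since they can be simulated with polynomial overhead from the explicit formula for $T$.

**Triangle Partitions.** The input is a tripartite graph, given with its three parts, each of size at most $V$. The question is whether its edges can be partitioned into triangles. This problem is NP-complete [Col84].

### 3.2 Main Results

**Assumption 1.** *There is $\kappa\in(0,1)$ such that no bounded-error randomized algorithm decides triangle partition in time $2^{O(V^\kappa)}$.*

By NP-completeness, this says exactly that $\mathrm{NP}\not\subseteq\bigcap_{c>0}\mathrm{BPTIME}(2^{n^c})$.

**Theorem 3.1 (Exponential Dependence on the Accuracy).** *Under Assumption 1, for every $C\ge1$ there are $c>0$ and an explicit sequence of regular families, with growing numbers $k$ of parameters, such that no algorithm learns them all weakly properly in time*
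$$\exp\big(O(k^C(n/\epsilon)^c)\big).$$
*This holds even when $n\le1/\epsilon$.*

**Theorem 3.2 (A Fixed Family).** *Under Assumption 1, there are $c>0$ and $k_0$ such that for every $k\ge k_0$ some regular $k$-parameter family has the following properties.*

1. *No weakly proper learner runs in time $\exp(O(\log^{ck}(n/\epsilon)))$.*
2. *A proper learner runs in time $\exp(O(\log^{k}(n/\epsilon)))$.*
3. *An improper learner runs in time $\mathrm{poly}(1/\epsilon,\log n)$.*

*The implied constants may depend on the family.*

The family in Theorem 3.2 is one of two explicit candidates, and the proof does not say which.

### 3.3 Constructing the Family

Let $g\ge g_0$ and $k=17g+2$. All estimates below hold once the absolute constant $g_0$ is large enough. The coordinates consist of $0$, $*$, three *vertex groups* and fourteen *address groups*, each group of size $g$. We write $|v|$ for the sum of the coordinates of a nonnegative vector $v$.

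**Scales.** A scale is specified by an integer $q\ge1$. Put
$$\Sigma=\{v\in\mathbb N_0^g:|v|=q\},\qquad\Sigma_\le=\{v\in\mathbb N_0^g:|v|\le q\},\qquad N=|\Sigma|=\prod_{j=1}^{g-1}(1+q/j).$$
The scale has four lengths and a hierarchy of precisions:
$$W=N^8,\quad D=N^9,\quad R=N^{13},\quad M=N^{14},$$
$$K=N^{15q},\quad\zeta=K^{-40},\quad\delta=K^{-600q},\quad\eta=\delta^3,\quad p=\eta^3.$$
We have $N\ge\max\{g,q^{10}/10!\}$ and $|\Sigma_\le|=N(1+q/g)\le N^{1+1/(g-1)}$. Hence
$$|\Sigma_\le|^{14}\le N^{15},\qquad\ln(1/p)=81000\,q^2\ln N\le\sqrt N.\tag{1}$$

**Test Polynomials.** If $t,j\ge0$, $b>0$ and $b(j+1)\le1/2$, the mean value theorem gives
$$|e^{-bt}-e^{-bj}|\ge\tfrac b2\min\{|t-j|,1\}.\tag{2}$$
For $v\in\Sigma$ and $0<b\le1/M$, define the Lagrange polynomial
$$\ell^b_v(z)=\prod_{l=1}^g\ \prod_{0\le j<v_l}\frac{z_l-e^{-bj}}{e^{-bv_l}-e^{-bj}}.$$
It has total degree $q$. Any other $v'\in\Sigma$ has $v'_l<v_l$ for some $l$. Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we get
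$$\ell^b_v(e^{-bv'})=\mathbf 1[v=v']\quad(v'\in\Sigma),\qquad\|\ell^b_v\|_1\le(4/b)^q.\tag{3}$$

Let $\omega=e^{-1/M}$. The *test polynomials* have variables $z_0$ and $z^1,z^2,z^3\in\mathbb R^g$, indexed by coordinate $0$ and the vertex groups. They are the products $\ell_v^{1/M}(z^h)\,\ell_{v'}^{1/M}(z^{h'})$ for $v,v'\in\Sigma$ and $h<h'$, together with
$$\Psi=(z_0-\omega)^2+\sum_{h=1}^3\sum_{l=1}^g\prod_{j=0}^q(z^h_l-\omega^j)^2+\sum_{h=1}^3\Big(\prod_{l=1}^gz^h_l-\omega^q\Big)^2.$$
Each has coefficient norm at most $K^2$.

List the exponent vectors of all their monomials as $m_3,\dots,m_J$, and put $m_0=m_1=m_2=0$. By (1), $J<N^3$, and all entries are at most $2q+2\le N$. The important feature is that **each $m_j$ involves at most two vertex groups**.

*Block $j$* is the set of integers $x$ with $|x-(j+1)D|\le3W$. The blocks are disjoint and lie in $[N,R-1]$. Identify $\Sigma$ with the digits in base $N$, and let $d(x)\in\Sigma^{14}$ be the expansion of $x\in[0,M)$. Define $\alpha(x)\in[0,1]^k$ as follows.

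- On coordinate $0$ and the vertex groups, $\alpha(x)=m_j/N$ in block $j$, and $\alpha(x)=0$ outside the blocks.
- On the address groups, $\alpha(x)=\zeta\,d(x)$.
- On coordinate $*$, $\alpha(x)=0$.

**The Statistic.** Take scales $q_1<q_2<\cdots$ with $N_{s+1}\ge N_s^{100}$, so that $\eta_{s+1}\le\eta_s^{100}$. Put $M_0=2$ and $I_s=[M_{s-1},M_s)\cap\mathbb Z$. Set $T(0)=0$ and $T(1)=(2,0,\dots,0)$. For $x\in I_s$, using the quantities of scale $s$, set
$$T_0(x)=\ln\frac1p+\frac{\min\{x+\alpha_0(x),R\}}R,\qquad T_l(x)=\frac{x+\alpha_l(x)}{\eta R}\quad(l\ne0).$$

**Lemma 3.3.** *This family is regular.*

*Proof.* Since $\alpha_l\in[0,1]$, the map $x\mapsto x+\alpha_l(x)$ is nondecreasing on $I_s$. Between scales we use
$$\ln(1/p_s)+1\le\ln(1/p_{s+1}),\qquad N_s/\eta_s\le1/(\eta_{s+1}R_{s+1}).$$
Thus $T$ is nondecreasing.

Let $a\ge0$ and $a_0\ge1$. The weight of $0$ is $1$, the weight of $1$ is at most $e^{-2}$, and each point of $I_s$ has weight at most $p_s$. Also $\sum_s\eta_sN_s^{100}\le10^{-3}$. So the distribution is well defined, its unique mode is $0$, and
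$$\mathbf EU^4\le e^{-2}+\sum_sp_sM_s^5\le1,\qquad\mathbf E\|T(U)\|^2\le4e^{-2}+\sum_sp_sM_sk(N_s/\eta_s)^2\le1.$$
These give the moment and covariance bounds. For $a\in\mathcal A$ the partition function is at most $1.14$. Hence $\mathbf{Var}(U)\ge\Pr[U=0]\Pr[U=1]\ge e^{-2}/1.14^2>1/10$. ∎

**Planted Sums.** Fix a scale $s$ and drop its subscript. We describe a parameter $a$ by the rescaled vector $u$, where $u_0=a_0$ and $u_l=a_l/\eta$ for $l\ne0$. For $x\in I_s$ with $x<R$,
$$e^{-a\cdot T(x)}=p^{u_0}\exp\Big(-\frac{|u|x+u\cdot\alpha(x)}R\Big).\tag{4}$$

Let $G$ be a tripartite graph whose parts have size less than $N$. Fix $o\in\Sigma$ and name the vertices of each part by elements of $\Sigma\setminus\{o\}$. Given a triangle partition of $G$ and a vector $y\in[-\delta,\delta]^{\Sigma_\le^{14}}$, the *planted sum* has the following terms.

| One term for each | $u_0$ | Vertex groups | Address groups | $u_*$ |
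|---|---|---|---|---|
| triangle $(v^1,v^2,v^3)$ of the partition | $1$ | $(v^1,v^2,v^3)$ | $0$ | $14q+3$ |
| $r\in\Sigma_\le^{14}$ | $1$ | $(o,o,o)$ | $r$ | $14q+3-\lvert r\rvert+y_r$ |

We call terms of the second kind *correctors*. Put $\sigma=17q+4$. A triangle term has $|u|=\sigma$, and corrector $r$ has $|u|=\sigma+y_r$. All parameters lie in $\mathcal A$. The number $n$ of terms is determined by $G$, and $n\le2N^{15}$.

### 3.4 Decoding a Hypothesis

Call a term *good* if

- (a) $\big||u|-\sigma\big|\le1$, and
- (b) on coordinate $0$ and the vertex groups, $u$ is within $K^{-4}$ in maximum norm of some $(1,v^1,v^2,v^3)$ with all $v^h\in\Sigma$.

The triple $(v^1,v^2,v^3)$ is its *label*.

**Lemma 3.4 (Decoding).** *Let $X$ be a planted sum for $G$. Let $Y$ be any finite sum with nonnegative parameters such that $d_{TV}(X,Y)\le p^2$. Then the labels of the good terms of $Y$, other than $(o,o,o)$, form a triangle partition of $G$.*

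The blocks report moments of a weighted list of parameter vectors. The polynomial $\Psi$ forces nearly all the weight onto good terms. Good terms have nearly equal weights, which rules out fractional solutions.

*Proof.* **Step 1: From probabilities to moments.** Each term of $X$ is at least $M_{s-1}$ with probability at most $2pM$. Replace such values by $0$. The resulting terms lie in $[0,N]$ and have variance at most $1$. Let $\mu$ be an integer nearest to the mean of their sum. By Bernstein's inequality, that sum leaves $[\mu-W,\mu+W]$ with probability at most $2e^{-N/5}\le p$. Hence Lemma 2.1 applies to both $X$ and $Y$ with $\tau=N^{30}p$. At $x=(j+1)D$ its error is at most $p\zeta$, by (1).

For a term $Y_i$ define
$$w_{ij}=\frac1p\sum_{|x'|\le3W}\Pr[Y-Y_i=\mu-x']\,\Pr[Y_i=(j+1)D+x'],$$
and call $w_i=w_{i0}$ its *weight*. For a function $f$ of the parameter, write $\langle f\rangle_Y=\sum_iw_if(u_i)$. Define $\langle f\rangle_X$ in the same way. We use the functions $\xi=e^{-|u|D/R}$ and $z_l=\omega^{u_l}$, all with values in $(0,1]$.

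By (4), moving from $D+x'$ to $(j+1)D+x'$ multiplies the mass of $Y_i$ by $\xi^{j+\vartheta}z^{m_j}$. Here $\vartheta$ comes from the address groups and satisfies $|\vartheta|\le\zeta q/D\le\zeta$. For $t\ge1/2$ we have $|\xi^t\ln\xi|\le1$. So $|w_{ij}-w_i\xi^jz^{m_j}|\le\zeta w_i$ for $j\ge1$, and the difference is zero for $j=0$. Therefore
$$\Big|\tfrac1p\Pr[Y=\mu+(j+1)D]-\langle\xi^jz^{m_j}\rangle_Y\Big|\le\zeta\,(1+\langle1\rangle_Y),\tag{5}$$
and the same holds for $X$.

**Step 2: Weights of good terms.** For a good term, (1) and (4) give $e^{-a\cdot T(D+x')}=p\,(1+O(N^{-1/2}))$. Its partition function exceeds $1+e^{-2u_0}$ by at most $\sum_{s'}\sqrt{p_{s'}}\,M_{s'}\le10^{-3}$. We also have $\Pr[C_i]\ge1-2\tau$ and $1/(1+e^{-2})=0.88\ldots$. It follows that
$$\text{every good term, of }X\text{ or of }Y,\text{ has weight in }[0.8,0.9].\tag{6}$$

All terms of $X$ are good, so $\langle1\rangle_X\le n$. Then (5) with $j=0$ gives $\langle1\rangle_Y\le N^{16}$. Consequently
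$$\big|\langle\xi^jz^{m_j}\rangle_Y-\langle\xi^jz^{m_j}\rangle_X\big|\le3N^{16}\zeta\qquad(0\le j\le J).\tag{7}$$

**Step 3: Removing the factor $\xi^j$.** Let $\bar\xi=e^{-\sigma D/R}$. Every term of $X$ has $|\xi-\bar\xi|\le\delta$. Using (7) for $j=0,1,2$, and then Cauchy–Schwarz, we obtain for both sums
$$\langle(\xi-\bar\xi)^2\rangle\le N^{18}\zeta,\qquad\langle|\xi-\bar\xi|\rangle\le N^{17}\sqrt\zeta.\tag{8}$$

For $j\le J$ we have $|\xi^j-\bar\xi^j|\le N^3|\xi-\bar\xi|$ and $\bar\xi^j\ge e^{-\sigma/N}\ge1/2$. So (7) gives
$$\big|\langle z^{m_j}\rangle_Y-\langle z^{m_j}\rangle_X\big|\le N^{21}\sqrt\zeta\le K^{-18}.$$
Every test polynomial $f$ therefore satisfies
$$|\langle f\rangle_Y-\langle f\rangle_X|\le K^{-16}.\tag{9}$$

**Step 4: The remaining terms have little weight.** If (a) fails, then $(\xi-\bar\xi)^2\ge N^{-8}/4$ by (2). If (b) fails, we claim that $\Psi\ge K^{-12}$. There are three cases, and each uses (2).

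- If $|u_0-1|>K^{-4}$, then $|z_0-\omega|\ge K^{-4}/(2M)$.
- If some vertex coordinate $u_l$ is farther than $K^{-4}$ from $\{0,\dots,q\}$, then $\prod_{j=0}^q|z_l-\omega^j|\ge K^{-4}(4M)^{-q-1}\ge K^{-6}$.
- Otherwise, some vertex group $u^h$ rounds to an integer vector whose sum is not $q$. Then $\big||u^h|-q\big|\ge1/2$, so $|\prod_lz^h_l-\omega^q|\ge1/(4M)$.

This proves the claim. Since $\langle\Psi\rangle_X=0$, (8) and (9) bound the total weight of the terms that are not good by $4N^{26}\zeta+K^{-4}\le2K^{-4}$.

**Step 5: Counting.** Fix groups $h<h'$ and a pair $(v,v')\ne(o,o)$. Let $f=\ell_v^{1/M}(z^h)\,\ell_{v'}^{1/M}(z^{h'})$. Since $|f|\le K^2$, the terms that are not good contribute at most $2K^{-2}$ in absolute value to $\langle f\rangle_Y$.

Rounding a good term to its label changes each monomial of $f$ by at most $K^{-4}$. By (3), $f$ is then within $K^{-2}$ of the indicator that the label has entries $v,v'$ in positions $h,h'$. So the total weight of good terms with these entries differs from $\langle f\rangle_X$ by at most
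$$K^{-16}+2K^{-2}+N^{16}K^{-2}<0.1.$$

If $vv'$ is an edge between parts $h$ and $h'$, then $\langle f\rangle_X\in[0.8,0.9]$. Otherwise $\langle f\rangle_X=0$. By (6), there is exactly one such good term in the first case and none in the second. Since $o$ meets no edge, every label other than $(o,o,o)$ is a triangle of $G$, and every edge lies in exactly one label. ∎

### 3.5 Hiding the Partition

We identify a sequence on $\mathbb N_0$ with its generating series, so that products are convolutions. For an absolutely summable $\Phi$, put $\operatorname{Exp}\Phi=\exp(\Phi-\sum_x\Phi(x))$.

Split the sequence $x\mapsto e^{-a_i\cdot T(x)}$ of each planted term as $\beta_i+\nu_i$, where $\beta_i$ is the part on $[0,M_{s-1})$. The law of the planted sum is
$$\operatorname{Exp}(H+F),\qquad H=\sum_i\log\beta_i,\qquad F=\sum_i\log(1+\nu_i/\beta_i).\tag{10}$$
Step 1 below shows that these series converge. The series $H$ involves only earlier scales and will be cheap to guess. The next lemma makes $F$ essentially independent of the partition.

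**Lemma 3.5 (Hiding).** *From $G$ one can compute, in time $\mathrm{poly}(N)$, a polynomial $F_G$ of degree less than $M$ with the following property. For every triangle partition of $G$ there is a vector $y$ whose planted sum satisfies $\|F-F_G\|_1\le e^{-N}$.*

*Proof.* Let $\lambda=(\sigma-1)/R$. We use the submultiplicative norm $\|f\|=\sum_x|f(x)|e^{\lambda x}$. All bounds are uniform in $y$.

**Step 1: Sizes.** Let $\beta$ be the restriction of $e^{-T_0}$ to $[0,M_{s-1})$. On this range $e^{\lambda x}\le1.01$, and every planted term satisfies
$$\sum_{l\ne0}a_lT_l(x)\le\sigma\eta N_{s-1}/\eta_{s-1}\le\delta^2.$$
For $s=1$ the left side is zero. Hence
$$\|\beta-1\|\le\tfrac14,\qquad\|\beta_i-1\|\le\tfrac14,\qquad\|\beta_i-\beta\|\le\delta^2.$$

On $I_s$, the definition of $T$ gives
$$p/4\le\nu_i(x)e^{\lambda x}\le2p.\tag{11}$$
On a later scale $s'$ we have $\nu_i(x)e^{\lambda x}\le p_{s'}$, because $\eta_{s'}R_{s'}\le\eta$. Thus $\|\nu_i\|\le3pM$, $\|\nu_i/\beta_i\|\le4pM$ and $\|F\|\le1$.

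**Step 2: Linearization.** Using $\|\log(1+f)-f\|\le\|f\|^2$ for $\|f\|\le1/2$, we get
$$\Big\|\beta F-\sum_i\nu_i\Big\|\le n\,(4pM\delta^2+20p^2M^2).$$

Let $\nu^0$ be the restriction to $I_s$ of $\sum_i\nu_i$ at $y=0$. At $y=0$ all correctors have the same value of $|u|$. So on $I_s$ the sequence of corrector $r$ is
$$\phi(x)\,e^{-(\zeta/R)\,r\cdot d(x)}\,e^{-y_rx/R},$$
where $\phi$ is the sequence of corrector $0$ at $y=0$. We have $|y_rx/R|\le\delta N$. Expanding the last factor to first order gives, on $I_s$,
$$\beta F=\nu^0+\mathcal Ly+E(y),\qquad\|E(y)\|\le pN^{32}\delta^2,\tag{12}$$
where
$$(\mathcal Ly)(x)=-\frac{x\,\phi(x)}R\sum_ry_r\,e^{-(\zeta/R)\,r\cdot d(x)}.$$
The remainder $E(y)\in\mathbb R^{I_s}$ is continuous in $y$.

**Step 3: Cancelling the remainder.** For $x\in I_s$, multiply the polynomials $\ell^{\zeta/R}$ of the fourteen digits of $x$, each in its own group of variables. Write the product as $\sum_{r\in\Sigma_\le^{14}}c_{x,r}z^r$. By (3),
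$$\sum_rc_{x,r}\,e^{-(\zeta/R)\,r\cdot d(x')}=\mathbf 1[x=x'],\qquad|c_{x,r}|\le(4R/\zeta)^{14q}\le K^{574q}.$$
So $\mathcal L$ has the right inverse
$$(\mathcal L^+f)_r=-\sum_{x\in I_s}\frac{R\,f(x)}{x\,\phi(x)}\,c_{x,r}.$$

By (11), $\|\mathcal L^+f\|_\infty\le4RK^{574q}\|f\|/p$. Together with (12), this gives
$$\|\mathcal L^+E(y)\|_\infty\le4N^{45}K^{574q}\delta^2\le\delta.$$
Thus $y\mapsto-\mathcal L^+E(y)$ maps the cube $[-\delta,\delta]^{\Sigma_\le^{14}}$ continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $\mathcal Ly=-E(y)$, so $\beta F=\nu^0$ on $I_s$. Both sides vanish below $M_{s-1}$. Hence $F$ agrees with $\nu^0/\beta$ in all degrees below $M$. The remaining coefficients of $F$ have total absolute value at most $e^{-\lambda M}\|F\|\le e^{-2N}$.

**Step 4: Computing $\nu^0$.** The contribution of the correctors at $y=0$ is explicit. Outside the blocks, all triangle terms have the same explicit value. In block $j$, the term of a triangle has value $\omega^{m_j\cdot(1,v^1,v^2,v^3)}$ times an explicit common factor.

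Choose two vertex groups outside which $m_j$ has no vertex coordinate. Each edge between the corresponding parts lies in exactly one triangle. So the sum over triangles equals a sum over these edges, and $\nu^0$ is determined by $G$. Let $F_G$ consist of the first $M$ coefficients of $\nu^0/\beta$, computed to total error $e^{-2N}$. ∎

To guess $H$ we round the coefficients of a logarithm, an idea used for covers in [DKS16a].

**Lemma 3.6 (Rounding).**

1. *If $\beta$ has degree less than $m$ and $\|\beta-1\|_1\le1/4$, then $\|\log\beta\|_1\le1$. For every $j\ge1$, $\log\beta$ is within $4^{-j}$ in $\|\cdot\|_1$ of a polynomial of degree less than $jm$.*
2. *If $\operatorname{Exp}\Phi$ is a probability distribution and $\|\Phi'-\Phi\|_1\le\epsilon'\le1/10$, then $\|\operatorname{Exp}\Phi'-\operatorname{Exp}\Phi\|_1\le3\epsilon'$.*

*Proof.* For the first part, keep $j$ terms of the logarithmic series in $\beta-1$. For the second, $\operatorname{Exp}\Phi'=(\operatorname{Exp}\Phi)\,e^\Delta$ with $\|\Delta\|_1\le2\epsilon'$. ∎

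### 3.6 Completing the Reduction

**Proposition 3.7 (Reduction).** *Fix a scale $s$. Suppose a weakly proper learner runs in time $t\le2^N$ at accuracy $p^2$ on all orders $n\le2N^{15}$. Then triangle partition, for parts of size less than $N$, can be decided with one-sided error in randomized time*
$$\mathrm{poly}(t,N)\cdot\exp\big(O(M_{s-1}\log^2(tN))\big).$$
*For $s=1$ the time is $\mathrm{poly}(t,N)$.*

*Proof.* Suppose $G$ has a triangle partition, and let $X$ be the planted sum given by Lemma 3.5. Put $\epsilon'=1/(tN)$.

By Lemma 3.6, $H$ is within $\epsilon'/2$ of a polynomial $\widetilde H$ with $O(M_{s-1}\log(tN))$ coefficients, each bounded by $n+1$ and described by $O(\log(tN))$ bits. We enumerate all such polynomials. For $s=1$ no enumeration is needed, since every $\beta_i$ equals $(1,e^{-2})$.

For each candidate, compute $\operatorname{Exp}(\widetilde H+F_G)$ to $\ell_1$ error $\epsilon'$. This takes time $\mathrm{poly}(N)$, because the exponent has degree and norm $\mathrm{poly}(N)$. Delete the negative entries and normalize, skipping the candidate if nothing remains. Run the learner for $t$ steps on samples from the resulting distribution. Read off the labels of the good terms of its output, discard $(o,o,o)$, and accept if the rest form a triangle partition of $G$.

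The algorithm accepts only after checking a partition, so it never accepts a negative instance. On a positive instance, consider the correct candidate. By (10) and Lemmas 3.5 and 3.6, the simulated distribution is $O(\epsilon')$-close to $X$. So $t$ simulated samples are jointly $O(1/N)$-close to true samples. With probability at least $2/3-O(1/N)$ the output is $p^2$-close to $X$, and Lemma 3.4 makes the algorithm accept. ∎

*Proof of Theorem 3.1.* For each $g\ge g_0$, take $q_1=q=\lceil4C/\kappa\rceil$ and $q_{s+1}=N_s^{100}$. We use only the first scale.

Given a large $V$, take the least $g$ with $N>V$. Since $N=\Theta_q(g^q)$, we have $N=O(V)$ and $k=O(V^{1/q})$. At accuracy $\epsilon=p^2$, (1) gives $n\le1/\epsilon$ and $n/\epsilon\le N^{C_1q^2}$ for an absolute constant $C_1$.

Put $c=\kappa/(4C_1q^2)$. A learner with the stated running time has $\ln t=O(V^{\kappa/2})$. Proposition 3.7 then contradicts Assumption 1. ∎

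With $q=1$, the same argument shows that a learner running in time $\mathrm{poly}(k,n,1/\epsilon)$ would imply $\mathrm{NP}=\mathrm{RP}$.

*Proof of Theorem 3.2, part 1.* Let $g=\lfloor(k-2)/17\rfloor$. Pad $T$ with at most sixteen zero coordinates, which play no role. Then $k\le18g$.

Put $\Gamma=\lceil56/\kappa\rceil$ and $Q_i=g^{\Gamma^i}$ for $i\ge1$. Let $N^{(i)}$ be the value of $N$ at $q=Q_i$. The product formula for $N$ gives $Q_i^{g/2}\le N^{(i)}\le Q_i^g$. Hence
$$(N^{(i)})^{\Gamma/2}\le N^{(i+1)}\le(N^{(i)})^{2\Gamma}.$$
Build one family from the scales $Q_1,Q_3,\dots$ and another from $Q_2,Q_4,\dots$. Put $c=\kappa/(432\Gamma)$, and suppose both have weakly proper learners running in time $\exp(O(\log^{ck}(n/\epsilon)))$.

Given a large $V$, choose $i$ with $N^{(i-1)}\le V<N^{(i)}$. Use the scale $q=Q_i$ in the family that contains it. The preceding scale of that family is $Q_{i-2}$, which is small compared with $V$. This is the reason for using two families. We have
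$$M_{s-1}\le V^{28/\Gamma}\le V^{\kappa/2},\qquad N\le V^{2\Gamma},\qquad q\le V^{2\Gamma/g}.$$

At accuracy $\epsilon=p^2$ we have $\ln(n/\epsilon)=O(q^2\ln N)=O(q^3)$, since $g$ is fixed. Therefore
$$\ln t=O(V^{108\Gamma c})=O(V^{\kappa/4}).$$
Proposition 3.7 now decides triangle partition in time $2^{O(V^\kappa)}$ for all large $V$, contradicting Assumption 1. So at least one of the two families has no such learner. ∎

## A The Proof of Theorem 3.2, Parts 2 and 3 (Algorithms)

Both algorithms use known techniques, and both apply to either candidate family. We use the standard tournament guarantee [DK14]: given $m$ explicit distributions, one of which is $\epsilon$-close to the target, one can select an $O(\epsilon)$-close one with probability $0.9$ in time $\mathrm{poly}(m,1/\epsilon)$. It suffices to reach error $O(\epsilon)$.

**Proper Learning.** We build a cover by dynamic programming, following [DP15, DKS16a]. Let $\epsilon'=\epsilon/(100n)$, and let $s\ge0$ be the least index with $\sum_{s'>s}p_{s'}M_{s'}\le\epsilon'$. If $s\ge1$, then $\epsilon'<2p_sM_s\le e^{-q_s^2}$ and $M_s\le(q_s+1)^{14g}$. So in all cases
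$$M_s=O(\log^{7g}(1/\epsilon')).$$

For $a\in\mathcal A$, let $\beta_a$ be the restriction of $e^{-a\cdot T}$ to $[0,M_s)$. Its normalization is $\epsilon'$-close to $\mathcal E_T(a)$. The covariance bound and Pinsker's inequality give $d_{TV}(\mathcal E_T(a),\mathcal E_T(a'))\le\|a-a'\|_2$. So we may restrict the parameters to a grid in $\mathcal A$ with $(k/\epsilon')^{O(k)}$ points.

For each grid point, Lemma 3.6 approximates $\log\beta_a$ within $\epsilon'$ by a polynomial with $O(M_s\log(1/\epsilon'))$ coefficients. We round these to a common precision of $O(\log(1/\epsilon'))$ bits. Sums of at most $n$ such polynomials take at most
$$\exp\big(O(M_s\log^2(1/\epsilon'))\big)\le\exp\big(O(\log^k(n/\epsilon))\big)$$
values.

Add one term at a time, keeping one list of grid points for each attainable value. By Lemma 3.6, lists with the same value give sums at distance $O(n\epsilon')$. The stored lists therefore form a proper $O(\epsilon)$-cover. Their truncated mass functions can be computed explicitly, and a tournament finishes the algorithm.

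**Improper Learning.** By [KSZ22, proof of Theorem 3.1 and Appendix B.1], there is a constant $C$ with the following property. A sum with at least $C/\epsilon^2$ terms is $\epsilon$-close to the discretized Gaussian with the same mean and variance, and $O(1/\epsilon^2)$ samples determine this Gaussian within distance $O(\epsilon)$.

A sum with fewer terms has mean $O(1/\epsilon^2)$. All but $\epsilon$ of its mass then lies in $[0,O(1/\epsilon^3)]$, so the empirical distribution of $O(1/\epsilon^5)$ samples is $O(\epsilon)$-close to it. We compute both hypotheses and select one by a tournament. ∎
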